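\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bX}{\mathbf X}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\title{Random directions make the directional proximal point method\\ converge on every convex function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The directional proximal point method (Direction PPM) replaces each proximal step by a scalar problem along one ray. Its convergence on non-differentiable functions has depended on assumptions about the directions that cannot be checked during a run. We show that uniformly random directions need no such assumptions. Let $f$ be any closed convex function on $\R^n$ that has a minimizer and whose domain has non-empty interior. Then, almost surely, the iterates travel a finite distance and converge to a single minimizer. No smoothness, separability, growth condition, or boundedness of level sets is required. The directions must be spread evenly: for $n\ge3$, giving any positive probability to the signed coordinate directions can make the iterates oscillate forever, although the function values still converge. We also determine the worst-case error after $k$ updates on Lipschitz convex functions. It has order $k^{-1/n}$ for a fixed proximal parameter and $k^{-1/(n-1)}$ for a large one. No rule that learns only from its own iterates improves on the latter order.
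\end{abstract}

\section{Introduction}

The proximal point method (PPM) minimizes a proper, closed, and convex function $f:\R^n\to\R\cup\{\infty\}$ by iterating the operator
\[
\prox_{tf}(\bx)=\arg\min_{\bu\in\R^n} f(\bu)+\frac1{2t}\|\bu-\bx\|^2 .
\]
Its main virtue is that it asks nothing more of $f$. If a minimizer exists and the parameters $t_k$ are not summable, the iterates converge to one \cite{Rock,Guler}. Its drawback is that every update is an $n$-dimensional optimization problem.

Hwang and Yueh \cite{HY} proposed to solve this problem along a single ray. For a unit vector $\bp$, their direction envelope is
\begin{equation}\label{env}
f_t^{\bp}(\bx)=\min_{w\ge0}\ f(\bx+w\bp)+\frac{w^2}{2t}.
\end{equation}
Direction PPM performs the update
\begin{equation}\label{dppm}
\bx^{k+1}=\bx^k+w_k\bp_k,
\end{equation}
where $w_k$ is the unique minimizer in (\ref{env}) for $(\bx,\bp,t)=(\bx^k,\bp_k,t_k)$. The difficulty then lies in choosing $\bp_k$. Convergence of the entire sequence is asserted in \cite{HY} under two assumptions. One involves sub-gradients at the following iterate, and the other involves the points to which the run eventually converges. That paper ends by asking for a way of selecting directions that works for large families of functions.

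We answer this question for essentially the family handled by PPM itself. If the directions are drawn uniformly from the sphere, then the iterates almost surely have finite length and converge to a minimizer (Theorem~\ref{main}). The function may be non-differentiable, and it may include the indicator function of any closed convex constraint set, provided that its domain has non-empty interior. The method never computes a sub-gradient or a projection.

The usual route to such a result is closed. At a kink, the descent directions can form an arbitrarily thin cone. Most updates then do not move, and a successful update can be long while gaining almost nothing. Neither an angle condition nor a relative error condition holds along the run. We instead prove an inequality that holds on average and does not depend on the width of the cone. Tilting every direction slightly toward the full proximal point turns long steps into steps with a large decrease, and it changes the uniform measure by a bounded factor. We then add one coordinate, which measures the gap between $f$ and its Moreau envelope. The inequality becomes an averaged angle condition for a smooth convex function on $\R^{n+1}$, and a geometric estimate bounds the length.

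Two further results show what can be expected of a direction rule. First, it is not enough that every cone of directions is sampled. For $n\ge3$, every law with full support that has atoms at two opposite directions produces non-convergent iterates on some Lipschitz convex function (Theorem~\ref{atoms}). Adding coordinate directions to the uniform law therefore destroys the guarantee. Second, we find the worst-case rate up to absolute constants. With a suitable parameter, uniform directions are optimal among all rules that observe only their own iterates and the function values there (Theorem~\ref{rate}).

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:updates} studies one random update. Section~\ref{sec:conv} contains the convergence theorem and the rate. Section~\ref{sec:examples} gives the worst-case examples, and Section~\ref{sec:cons} concludes. No result of \cite{HY} is used in the proofs.

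\medskip
\noindent\textbf{Notation:}\\
$\bullet$ Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $n\ge2$.\\
$\bullet$ $\sigma$ is the uniform probability measure on the unit sphere of $\R^n$.\\
$\bullet$ $\Gamma$ is the class of proper, closed, and convex functions on $\R^n$ that have a minimizer. For $f\in\Gamma$, the set of minimizers is $S$ and the minimum is $f^*$. We always take $\bx^0\in\dom f$.\\
$\bullet$ $f_t(\bx)=\min_\bu f(\bu)+\|\bu-\bx\|^2/(2t)$ is the Moreau envelope. It is finite, convex, and differentiable, with $\nabla f_t(\bx)=(\bx-\prox_{tf}(\bx))/t$. It has the same minimum and minimizers as $f$ \cite[Chapter 12]{BC}.

\section{Related works}\label{sec:related}

\subsection{Differentiable convex functions}

With negative gradient directions, (\ref{dppm}) is a proximally regularized steepest descent method, studied by Iusem and Svaiter \cite{IS}. Stich, M\"uller and G\"artner \cite{SMG} obtain rates for line searches along random directions on smooth convex functions. Random block-coordinate forward--backward iterates converge when $f$ is smooth plus separable \cite{SV}. That proof uses a stochastic Fej\'er inequality, which is available because the expected update is an explicit forward--backward step.

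Without such structure, convergence of the entire sequence is usually derived from the Kurdyka--\L ojasiewicz inequality and a relative error condition \cite{ABS}. Convex functions need not satisfy this inequality \cite{BDLM}. Bolte and Pauwels \cite{BP} show that exact line search and exact coordinate minimization can fail to converge even on smooth convex functions of two variables. Our oscillating example uses their idea of level sets that keep changing shape as the slope decays.

\subsection{Non-differentiable convex functions}

Coordinate methods converge when the non-differentiable part is separable \cite{Tseng} and can stall otherwise. The standard remedy is a dense set of directions, as in mesh adaptive direct search \cite{AD}. Fasano, Liuzzi, Lucidi and Rinaldi \cite{FLLR} use dense directions in a line search method and also combine them with coordinate searches. The closest results to ours are those of Greenstein and Hallak \cite{GH1,GH2}. They use proximally penalized steps along random directions, also for non-convex problems. They prove that accumulation points are almost surely directionally stationary, and they give bounds for approximate stationarity. Proposition~\ref{values} below is a statement of this known type. The results just cited concern accumulation points, and Theorem~\ref{atoms} shows that dense sampling alone does not give convergence of the iterates.

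Randomized smoothing gives derivative-free methods whose complexity is polynomial in $n$ \cite{NS}. These methods evaluate $f$ away from the current iterate and accept increases. Theorem~\ref{rate} shows that such a complexity is impossible using the updates (\ref{dppm}) alone.

Our length estimate uses support functions of the remaining part of the trajectory. This idea comes from Manselli and Pucci \cite{MP} and the theory of self-contracted curves \cite{DDDL,DDD}, where it gives finite length for gradient flows and for PPM. The use of the Moreau envelope to monitor a method that does not compute it is familiar from \cite{DD}.

\section{Characterization of random updates}\label{sec:updates}

\subsection{Scalar optimization along a random ray}

For $\bx\in\dom f$, a parameter $s>0$, and a unit vector $\bp$, define
\begin{gather*}
\Delta_s(\bx)=f(\bx)-f_s(\bx),\qquad \psi_s(\bx,\bp)=f(\bx)-f_s^{\bp}(\bx),\\
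\rho_s(\bx,\bp)=\max\Big\{w\ge0:\ f(\bx+w\bp)+\frac{w^2}{2s}\le f(\bx)\Big\}.
\end{gather*}
Thus $\Delta_s$ is the gain of a full proximal step and $\psi_s$ is the gain along $\bp$. The number $\rho_s$ is the longest step along $\bp$ that incurs no loss.

\begin{lem}\label{basic}
Let $f\in\Gamma$, $\bx\in\dom f$, and $b=\sqrt{2s\Delta_s(\bx)}$.\\
(i) $\|\prox_{sf}(\bx)-\bx\|\le b$, and $\rho_s(\bx,\bp)\le2b$ for every $\bp$.\\
(ii) $\Delta_s(\bx)/s\ge\Delta_t(\bx)/t$ whenever $s\le t$.\\
(iii) The update $\bx^+=\bx+w\bp$ with parameter $s$ satisfies $w\le\rho_s(\bx,\bp)$ and
\begin{equation}\label{decrease}
f(\bx)-f(\bx^+)=\psi_s(\bx,\bp)+\frac{w^2}{2s},\qquad \psi_s(\bx,\bp)\ge0 .
\end{equation}
\end{lem}

\begin{proof}
Put
\begin{equation}\label{phi}
\varphi_s(\by)=f(\bx+\by)-f(\bx)+\frac{\|\by\|^2}{2s},\qquad \bz=\prox_{sf}(\bx)-\bx .
\end{equation}
(i) Strong convexity gives $\varphi_s(\by)\ge-\Delta_s(\bx)+\|\by-\bz\|^2/(2s)$. Hence $\{\varphi_s\le0\}$ lies in the ball of radius $b$ about $\bz$. This set contains $\mathbf0$ and $\rho_s(\bx,\bp)\bp$, which gives both bounds.

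(ii) Convexity of $f$ gives $\varphi_s(\frac st\by)\le\frac st\varphi_t(\by)$. Minimize over $\by$.

(iii) This restates the definitions.
\end{proof}

The next lemma is the key to the paper. It compares the average gain with the average length, with a constant that does not depend on the shape of the cone of descent directions.

\begin{lem}\label{tilt}
For $f\in\Gamma$, $\bx\in\dom f$, and $0<s\le t$,
\begin{equation}\label{slope}
\int\psi_s(\bx,\bp)\,d\sigma(\bp)\ \ge\ \frac1{16n}\sqrt{\frac{\Delta_t(\bx)}t}\int\rho_s(\bx,\bp)\,d\sigma(\bp).
\end{equation}
\end{lem}

\begin{proof}
By Lemma~\ref{basic}(ii), it suffices to treat $t=s$. We may assume $\Delta=\Delta_s(\bx)>0$. Let $b=\sqrt{2s\Delta}$, let $\varphi_s$ and $\bz$ be as in (\ref{phi}), and put $\bu=\bz/(nb)$. Then $\|\bu\|\le1/n$. Consider the map
\[
T(\bp)=\frac{\bp+\bu}{\|\bp+\bu\|}.
\]
It is the radial projection of a translated unit sphere that surrounds the origin. It is therefore a diffeomorphism of the unit sphere, with Jacobian
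\begin{equation}\label{jac}
J(\bp)=\frac{\langle\bp,\bp+\bu\rangle}{\|\bp+\bu\|^n}\ge\frac{1-1/n}{(1+1/n)^n}\ge\frac1{2\mathrm e}.
\end{equation}

Fix $\bp$, write $\rho=\rho_s(\bx,\bp)$, and let $\lambda=\rho/(nb+\rho)$. The point
\[
(1-\lambda)\rho\bp+\lambda\bz=\frac{nb\rho}{nb+\rho}\,(\bp+\bu)
\]
lies on the ray with direction $T(\bp)$. Since $\varphi_s(\rho\bp)\le0$ and $\varphi_s(\bz)=-\Delta$, convexity shows that $\varphi_s\le-\lambda\Delta$ at this point. Also $nb+\rho\le(n+2)b\le2nb$. Hence
\[
\psi_s(\bx,T(\bp))\ge\frac{\rho\Delta}{2nb}=\frac{\rho}{2\sqrt2\,n}\sqrt{\frac\Delta s}.
\]
Multiply by $J(\bp)$, integrate, and use (\ref{jac}) and $4\sqrt2\,\mathrm e<16$.
\end{proof}

\subsection{Descent on a smooth lifted function}

The slope $\sqrt{\Delta_t/t}$ in (\ref{slope}) need not be comparable to the norm of any sub-gradient of $f$ at $\bx$. It is comparable to the norm of the gradient of a different function. Fix $t>0$ and define
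\begin{equation}\label{lift}
r(\bx)=\sqrt{2t\Delta_t(\bx)},\qquad \bX(\bx)=(\bx,r(\bx)),\qquad \Phi(\bx,r)=f_t(\bx)+\frac{r^2}{2t}.
\end{equation}
The function $\Phi$ is convex and differentiable on $\R^{n+1}$, and its set of minimizers is $S\times\{0\}$. By construction, $\Phi(\bX(\bx))=f(\bx)$.

\begin{lem}\label{lifting}
Let $f\in\Gamma$ and $f(\bx^+)\le f(\bx)<\infty$. Then\\
(i) $r(\bx^+)\le r(\bx)+\|\bx^+-\bx\|$;\\
(ii) $f(\bx)-f(\bx^+)\le\dfrac{\sqrt2\,r(\bx)}t\,\dist\big(\bX(\bx),\{\Phi\le f(\bx^+)\}\big)$.
\end{lem}

\begin{proof}
Write $r=r(\bx)$ and $w=\|\bx^+-\bx\|$. Lemma~\ref{basic}(i) gives $\|\nabla f_t(\bx)\|\le r/t$.

(i) By convexity, $f_t(\bx^+)\ge f_t(\bx)-rw/t$. Hence
\[
r(\bx^+)^2=2t\big(f(\bx^+)-f_t(\bx^+)\big)\le r^2+2rw\le(r+w)^2.
\]

(ii) We have $\|\nabla\Phi(\bX(\bx))\|\le\sqrt2\,r/t$. If $\Phi(\mathbf Y)\le f(\bx^+)$, then convexity of $\Phi$ gives
\[
f(\bx^+)\ge\Phi(\mathbf Y)\ge f(\bx)-\frac{\sqrt2\,r}t\|\mathbf Y-\bX(\bx)\|.
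\]
Take the infimum over such $\mathbf Y$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

Let $\cF_k$ denote the information available just before $\bp_k$ is drawn. It includes $\bx^0,\dots,\bx^k$ and the parameter $t_k$. Let $\mu_k$ be the conditional law of $\bp_k$ given $\cF_k$, and put $\delta_k=f(\bx^k)-f(\bx^{k+1})$.

\subsection{Assumption of full support}

We first record the condition under which function values converge.

\begin{defn}\label{defsupport}
The directions have uniformly full support if, for every $\alpha>0$, there is $\pi(\alpha)>0$ such that each $\mu_k$ gives mass at least $\pi(\alpha)$ to every spherical cap of angular radius $\alpha$.
\end{defn}

By compactness, this holds for independent draws from any fixed law with full support.

\begin{prop}\label{values}
Suppose that $f\in\Gamma$ and that $\dom f$ has non-empty interior. Suppose that the directions have uniformly full support and that $\sum_kt_k=\infty$ almost surely. Then $f(\bx^k)\to f^*$ almost surely on the event that $\{\bx^k\}$ is bounded.
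\end{prop}

\begin{proof}
The series $\sum_k\E[\delta_k\mid\cF_k]$ has expectation at most $f(\bx^0)-f^*$, so it is almost surely finite. Consider a run on which it is finite, $\sum_kt_k=\infty$, the iterates are bounded, and $v=\lim_k f(\bx^k)>f^*$.

On a segment from a minimizer to an interior point of $\dom f$, the points close to the minimizer are interior and have value below $v$. Since $f$ is continuous on the interior of its domain, there are $\eta>0$ and an open ball on which $f\le v-\eta$. Choose $D$ such that every point of the ball is within distance $D$ of every iterate.

From each $\bx^k$, the directions that meet this ball contain a cap whose radius is independent of $k$. For such a direction, convexity gives
\[
\psi_{t_k}(\bx^k,\bp)\ge\max_{0\le\lambda\le1}\Big(\lambda\eta-\frac{\lambda^2D^2}{2t_k}\Big)\ge\frac12\min\Big\{\eta,\frac{t_k\eta^2}{D^2}\Big\}.
\]
By (\ref{decrease}), $\E[\delta_k\mid\cF_k]\ge c\min\{1,t_k\}$ with $c>0$ independent of $k$. These numbers are not summable, which is a contradiction.
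\end{proof}

\subsection{Assumption of diffuseness}

For convergence of the iterates, we also bound the laws from above.

\begin{defn}\label{defdiffuse}
The directions are $\kappa$-diffuse, where $\kappa\ge1$, if $\kappa^{-1}\sigma\le\mu_k\le\kappa\sigma$ for all $k$.
\end{defn}

This assumption concerns only the sampling scheme. Independent uniform directions satisfy it with $\kappa=1$. Normalized centered Gaussian vectors also satisfy it, even with adaptively chosen covariance matrices, provided that their condition numbers are bounded.

We need one deterministic estimate. It is proved in Appendix~\ref{app:nested}.

\begin{lem}\label{nested}
For every $m\ge1$ and $\varepsilon>0$ there is a constant $C_0(m,\varepsilon)$ with the following property. Let $K_0\supseteq\dots\supseteq K_N$ be closed convex subsets of $\R^m$. Let $\bX_k\in K_k$ and $\dist(\bX_k,K_N)\le D$ for $0\le k\le N$. Then
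\[
\sum_{k<N}\dist(\bX_k,K_{k+1})\le\varepsilon\sum_{k<N}\|\bX_{k+1}-\bX_k\|+C_0(m,\varepsilon)D .
\]
\end{lem}

\begin{thm}\label{main}
Let $f\in\Gamma$. Suppose that Direction PPM uses $\kappa$-diffuse directions and parameters $0<t_k\le t$.\\
(i) Almost surely, $\sum_k\|\bx^{k+1}-\bx^k\|<\infty$. In particular, the entire sequence converges.\\
(ii) If $\dom f$ has non-empty interior and $\sum_kt_k=\infty$ almost surely, then almost surely the limit is a minimizer and $f(\bx^k)\to f^*$.\\
(iii) If every point of $\{f\le f(\bx^0)\}$ is within distance $R$ of $S$, then
\[
\E\sum_{k\ge0}\|\bx^{k+1}-\bx^k\|\le C(n,\kappa)\Big(R+\sqrt{t\,(f(\bx^0)-f^*)}\Big).
\]
\end{thm}

\begin{proof}
Use (\ref{lift}) with the fixed parameter $t$, and put
\[
r_k=r(\bx^k),\qquad \bX_k=\bX(\bx^k),\qquad K_k=\{\Phi\le f(\bx^k)\},\qquad d_k=\dist(\bX_k,K_{k+1}).
\]
The sets $K_k$ are closed, convex, and nested. Each $K_k$ contains $\bX_k$ and $S\times\{0\}$. Let $W=\sqrt{2t(f(\bx^0)-f^*)}$. Then $w_k\le W$ by (\ref{decrease}), and $r_k\le W$ because $f_t\ge f^*$.

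\emph{Step 1: an averaged angle condition.} By Lemma~\ref{basic}(iii) and diffuseness,
\[
\E[w_k\mid\cF_k]\le\kappa\int\rho_{t_k}(\bx^k,\bp)\,d\sigma,\qquad
\int\psi_{t_k}(\bx^k,\bp)\,d\sigma\le\kappa\,\E[\delta_k\mid\cF_k].
\]
Since $\sqrt{\Delta_t(\bx^k)/t}=r_k/(\sqrt2\,t)$, Lemmas~\ref{tilt} and~\ref{lifting}(ii)give
\[
\frac{r_k}{\sqrt2\,t}\,\E[w_k\mid\cF_k]\le16n\kappa^2\,\E[\delta_k\mid\cF_k]\le16n\kappa^2\,\frac{\sqrt2\,r_k}t\,\E[d_k\mid\cF_k].
\]
If $r_k=0$, then $w_k=0$ by Lemma~\ref{basic}. In all cases, therefore,
\begin{equation}\label{angle}
\E[w_k\mid\cF_k]\le A\,\E[d_k\mid\cF_k],\qquad A=32n\kappa^2 .
\end{equation}

\emph{Step 2: length before leaving a ball.} By Lemma~\ref{lifting}(i), the increases of $r_k$ are at most $w_k$. Since $r_k\ge0$, for every $M$ we have $\sum_{k<M}|r_{k+1}-r_k|\le r_0+2\sum_{k<M}w_k$. Hence
\begin{equation}\label{liftedlength}
\sum_{k<M}\|\bX_{k+1}-\bX_k\|\le W+3\sum_{k<M}w_k .
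\end{equation}
For $B>0$, define
\begin{gather*}
T_B=\inf\{k:\|\bx^k-\bx^0\|>B\},\\
R(B)=\sup\{\dist(\bx,S):\ f(\bx)\le f(\bx^0),\ \|\bx-\bx^0\|\le B\}.
\end{gather*}
For $k\le T_B$, the point $\bX_k$ is within distance $R(B)+2W$ of $S\times\{0\}$. Let $M=\min\{T_B,N\}$, and apply Lemma~\ref{nested} to $\bX_0,\dots,\bX_M$ with $m=n+1$ and $\varepsilon=1/(6A)$. The event $\{k<M\}$ belongs to $\cF_k$, so (\ref{angle}) and (\ref{liftedlength}) yield
\[
\E\sum_{k<M}w_k\le A\,\E\sum_{k<M}d_k\le\frac W6+\frac12\,\E\sum_{k<M}w_k+AC_0\,(R(B)+2W).
\]
The expectations are finite, as $\sum_{k<M}w_k\le NW$. Rearranging and letting $N\to\infty$, we obtain
\begin{equation}\label{stopped}
\E\sum_{k<T_B}w_k\le C_1(n,\kappa)\,(R(B)+W).
\end{equation}
Under the hypothesis of (iii), $R(B)\le R$. Letting $B\to\infty$ proves (iii).

\emph{Step 3: boundedness.} We claim that $R(B)/B\to0$. Otherwise there are $\eta>0$, radii $B_i\to\infty$, and points $\by_i$ such that
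\[
f(\by_i)\le f(\bx^0),\qquad \|\by_i-\bx^0\|\le B_i,\qquad \dist(\by_i,S)\ge\eta B_i.
\]
Fix $\bx^*\in S$ and put $\ell_i=\|\by_i-\bx^*\|$, so that $\ell_i\to\infty$ and $\ell_i=O(B_i)$. Pass to a subsequence along which $(\by_i-\bx^*)/\ell_i\to\bv$. For each $s\ge0$, convexity and closedness give
\[
f(\bx^*+s\bv)\le\liminf_i\Big(f^*+\frac s{\ell_i}\big(f(\bx^0)-f^*\big)\Big)=f^*.
\]
Thus $\bx^*+\ell_i\bv\in S$, and $\dist(\by_i,S)=o(\ell_i)=o(B_i)$. This contradiction proves the claim.

If $T_B<\infty$, then $\sum_{k<T_B}w_k>B$. By (\ref{stopped}) and the claim, $\Prob(T_B<\infty)\to0$ as $B\to\infty$. So almost surely $T_B=\infty$ for some integer $B$, and then (\ref{stopped}) gives finite length. This proves (i).

Finally, diffuse directions have uniformly full support. Part (ii) follows from (i), Proposition~\ref{values}, and closedness of $f$.
\end{proof}

The scalar problem need not be solved exactly. Fix $\zeta\in(0,1]$, and suppose only that
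\[
f(\bx^{k+1})+\frac{w_k^2}{2t_k}\le f(\bx^k)-\zeta\,\psi_{t_k}(\bx^k,\bp_k).
\]
Then $w_k\le\rho_{t_k}(\bx^k,\bp_k)$, $w_k^2\le2t_k\delta_k$, and $\delta_k\ge\zeta\psi_{t_k}(\bx^k,\bp_k)$. These are the only properties of the step used above, so Theorem~\ref{main} holds with $A$ replaced by $A/\zeta$.

\subsection{Rate of convergence to sub-optimal solutions}

Let $\mathcal P(G,R)$ be the class of pairs $(f,\bx^0)$ in which $f\in\Gamma$ is $G$-Lipschitz on $\R^n$ and every point of $\{f\le f(\bx^0)\}$ is within distance $R$ of $S$. For a constant parameter $t$, put $\tau=tG/R$. A \emph{black-box rule} is a possibly randomized rule that chooses each pair $(\bp_k,t_k)$ from $\bx^0,\dots,\bx^k$ and the values of $f$ at these points.

\begin{thm}\label{rate}
Let $k\ge1$.\\
(i) If $t_i=t$ and $\mu_i\ge\kappa^{-1}\sigma$ for all $i$, then every pair in $\mathcal P(G,R)$ satisfies
\[
\E f(\bx^k)-f^*\le64\,GR\,\max\Big\{\Big(\frac\kappa k\Big)^{1/(n-1)},\ \Big(\frac\kappa{\tau k}\Big)^{1/n}\Big\}.
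\]
(ii) For independent uniform directions, constant $t$, and $k\ge k_0(n,\tau)$, some pair in $\mathcal P(G,R)$ satisfies $\E f(\bx^k)-f^*\ge\frac1{12}GR\,(\tau k)^{-1/n}$.\\
(iii) For every black-box rule, some pair in $\mathcal P(G,R)$ satisfies $\E f(\bx^k)-f^*\ge\frac16GR\,k^{-1/(n-1)}$.
\end{thm}

Thus the worst-case error of uniform directions has order $k^{-1/n}$ when $t$ is fixed. With $\tau\ge k^{1/(n-1)}$, they are optimal among black-box rules up to an absolute factor. In particular, for $n\ge3$, no black-box rule achieves the order $1/k$ that is stated in \cite{HY} under assumptions on the directions.

\begin{proof}
We prove (i) here. Parts (ii) and (iii) are proved in Section~\ref{sec:valley}.

Let $\bx$ be an iterate, and write $f(\bx)-f^*=GRu$ with $0<u\le1$. Let $\bx^*$ be the minimizer nearest to $\bx$. Consider the directions that make an acute angle with $\bx^*-\bx$ whose sine is at most $u/2$. Projecting this cap onto a disc shows that its $\sigma$-measure is at least $(u/2)^{n-1}\omega_{n-1}/(n\omega_n)$, where $\omega_n$ is the volume of the unit ball of $\R^n$. Since $\omega_n\le2\omega_{n-1}$, this is at least $u^{n-1}/(n2^n)$.

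Each such ray passes within distance $Ru/2$ of $\bx^*$, at distance at most $R$ from $\bx$. There $f\le f(\bx)-GRu/2$. By convexity,
\[
\frac{\psi_t(\bx,\bp)}{GR}\ge\max_{0\le\lambda\le1}\Big(\frac{\lambda u}2-\frac{\lambda^2}{2\tau}\Big)\ge\min\Big\{\frac u4,\frac{\tau u^2}8\Big\}\ge\frac{u^2}{4u+8/\tau}.
\]
The expected decrease of $u$ is therefore at least
\[
g(u)=\frac{u^{n+1}}{\kappa n2^n(4u+8/\tau)}.
\]
This function is convex and increasing on $[0,\infty)$. By Jensen's inequality, the numbers $u_i=(\E f(\bx^i)-f^*)/(GR)$ satisfy $u_{i+1}\le u_i-g(u_i)$. If $u_k>0$, it follows that
\[
k\le\int_{u_k}^\infty\frac{du}{g(u)}\le8\kappa2^n\big(u_k^{1-n}+\tau^{-1}u_k^{-n}\big).
\]
One of the two terms on the right is at least $k/2$. Since $(2^{n+4})^{1/(n-1)}\le64$, part (i) follows.
\end{proof}

\section{Worst-case examples}\label{sec:examples}

\subsection{A narrow valley}\label{sec:valley}

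For a unit vector $\bv$ and $0<\epsilon\le1$, let $P$ be the orthogonal projection onto $\bv^\perp$, and define
\[
F_\bv(\bx)=\|P\bx\|+\epsilon\,|\langle\bx,\bv\rangle-1|,\qquad \bx^0=\mathbf0 .
\]
The minimum is $0$, attained at $\bv$, and $F_\bv(\mathbf0)=\epsilon$. The pair $(F_\bv,\mathbf0)$ belongs to $\mathcal P(\sqrt2,1)$. We pass to $\mathcal P(G,R)$ through $f(\bx)=\frac{GR}{\sqrt2}F_\bv(\bx/R)$. The parameter $t$ for $f$ corresponds to the parameter $s=\tau/\sqrt2$ for $F_\bv$.

If one of the unit vectors $\bp,\bv$ is fixed and the other is uniform, then
\begin{equation}\label{cap}
\Prob(\|P\bp\|\le\alpha)\le\alpha^{n-1}.
\end{equation}
Indeed, $\|P\bp\|^2$ has the $\mathrm{Beta}(\frac{n-1}2,\frac12)$ law, whose density relative to $\mathrm{Beta}(\frac{n-1}2,1)$ is increasing.

\begin{proof}[Proof of Theorem~\ref{rate}(iii)]
The derivative of $F_\bv$ at $\mathbf0$ along $\bp$ is $\|P\bp\|-\epsilon\langle\bp,\bv\rangle$. So the iterate does not move when $\|P\bp\|\ge\epsilon$, whatever the parameter. Choose $\bv$ uniformly at random, and let $\epsilon=(2k)^{-1/(n-1)}$.

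The directions that the rule would produce if it never moved are independent of $\bv$. By (\ref{cap}), the first $k$ of them all satisfy $\|P\bp\|\ge\epsilon$ with probability at least $1/2$. On that event, $\bx^k=\mathbf0$. Hence $\E F_\bv(\bx^k)\ge\epsilon/2$ for some fixed $\bv$, and rescaling gives the bound.
\end{proof}

The same derivative shows that independent draws from a law without full support never leave the origin, for suitable $\bv$ and $\epsilon$. So the support assumption of Proposition~\ref{values} is necessary for such draws.

\begin{proof}[Proof of Theorem~\ref{rate}(ii)]
Fix $\bv$. Let $\bx$ be an iterate, and let $y=\|P\bx\|$, so that $y\le\epsilon$. Let $w$ be the length of the next step and $\delta$ its decrease.

We first bound $w$. If $\|P\bp\|<2\epsilon$, then $F_\bv$ is $3\epsilon$-Lipschitz along the ray, so $w\le3s\epsilon$. Otherwise, descent implies $w\|P\bp\|-y\le y+\epsilon w$, so $w\le4y/\|P\bp\|$. By (\ref{cap}),
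\[
2\epsilon\,\E w\le6s\epsilon^2(2\epsilon)^{n-1}+8y\,\chi(\epsilon),\qquad
\chi(\epsilon)=\int_{\|P\bp\|\ge2\epsilon}\frac{\epsilon}{\|P\bp\|}\,d\sigma(\bp).
\]
By dominated convergence, $\chi(\epsilon)\to0$ as $\epsilon\to0$.

Next we bound $\delta$. If $y>0$, then $\langle\bp,P\bx\rangle\le-y/2$ with a probability $\pi_n>0$ that depends only on $n$. For such $\bp$, the trial step $y/2$ gives
\[
\delta\ge\Big(1-\frac{\sqrt3}2\Big)y-\frac{\epsilon y}2-\frac{y^2}{8s}\ge\frac y{10},
\]
provided that $\epsilon$ is small in terms of $s$. Hence $\E\delta\ge\pi_ny/10$.

Now let $V(\bx)=2\epsilon|\langle\bx,\bv\rangle-1|-F_\bv(\bx)$. Then $V\le F_\bv$ and $V(\mathbf0)=\epsilon$. One update decreases $V$ by at most $2\epsilon w-\delta$. Once $\epsilon$ is so small that $8\chi(\epsilon)\le\pi_n/10$, we obtain
\[
\E F_\bv(\bx^k)\ge\E V(\bx^k)\ge\epsilon-6sk\epsilon^2(2\epsilon)^{n-1}.
\]
For large $k$ we may take $\epsilon=\frac12(6sk)^{-1/n}$, and the right-hand side equals $\epsilon/2$. Rescaling gives the bound, because $\frac1{4\sqrt2}(6/\sqrt2)^{-1/n}\ge\frac1{12}$.
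\end{proof}

\subsection{Preferred directions}

It is natural to use coordinate directions for part of the time and uniform directions for the rest. Such a mixture still satisfies Proposition~\ref{values} and Theorem~\ref{rate}(i). It does not satisfy the conclusion of Theorem~\ref{main}.

\begin{thm}\label{atoms}
Let $n\ge3$, $t>0$, and $\eta\in(0,1)$. Let $\mu$ be a law on the sphere with full support, and suppose that $\mu(\{\bq\})>0$ and $\mu(\{-\bq\})>0$ for some $\bq$. There are a Lipschitz convex function $f$ with bounded level sets and a point $\bx^0$ for which Direction PPM, with $t_k=t$ and independent directions of law $\mu$, behaves as follows.\\
(i) Almost surely, $f(\bx^k)\to f^*$.\\
(ii) With probability at least $1-\eta$,
\[
\limsup_k\langle\bx^k,\bq\rangle\ge\tfrac12\qquad\text{and}\qquad\liminf_k\langle\bx^k,\bq\rangle\le-\tfrac12 .
\]
\end{thm}

\begin{proof}
See Appendix~\ref{app:atoms}.
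\end{proof}

In the example, the iterates are trapped near a kink along a hyperplane that contains $\bq$. Directions that make real progress become increasingly rare, while $\pm\bq$ keep their probability. A slight tilt of the level sets therefore carries the iterates a long way along $\bq$, and the tilt changes sign infinitely often. In particular, the upper bound in Definition~\ref{defdiffuse} cannot be dropped.

\section{Conclusions}\label{sec:cons}

With uniformly random directions, Direction PPM retains the defining guarantee of PPM: the entire sequence converges to a minimizer, without any regularity of the convex function. The guarantee survives bounded reweighting of the directions and inexact scalar optimization. It does not survive atoms at opposite directions when $n\ge3$.

The price is a worst-case rate whose exponent deteriorates with the dimension, and no black-box rule avoids this. The constant $C(n,\kappa)$ given by our proof is also very large. We have not determined whether a single deterministic sequence of directions gives convergent iterates for all convex functions at once.

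\appendix

\section{Proof of Lemma~\ref{nested}}\label{app:nested}

Put $\ell=\sum_{k<N}\|\bX_{k+1}-\bX_k\|$. Let $\mathbf P_i$ be the projection of $\bX_i$ onto $K_N$, and define
\[
\Omega_k=\operatorname{conv}\{\bX_k,\dots,\bX_N,\mathbf P_0,\dots,\mathbf P_N\}\subseteq K_k .
\]
Let $h_k$ be the support function of $\Omega_k$. For $k<N$, we have $h_k=\max\{h_{k+1},\langle\cdot,\bX_k\rangle\}$. Put $\gamma_k=h_k-h_{k+1}\ge0$ and $Q=[-1,1]^m$. Then
\begin{gather}
\dist(\bX_k,K_{k+1})\le\dist(\bX_k,\Omega_{k+1})=\max_{\|\bu\|\le1}\gamma_k(\bu)\le\max_Q\gamma_k,\label{a1}\\
0\le\sum_{k<N}\gamma_k=h_0-h_N\le\sqrt m\,D\quad\text{on }Q.\label{a2}
\end{gather}

A $j$-slice is a subset of $Q$ obtained by fixing $m-j$ coordinates. We prove by induction on $j$ that, for every $\varepsilon>0$, there is $c_j(m,\varepsilon)$ such that every $j$-slice $U$ satisfies
\begin{equation}\label{a3}
\sum_{k<N}\max_U\gamma_k\le\varepsilon\ell+c_j(m,\varepsilon)D .
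\end{equation}
The case $j=0$ is (\ref{a2}). By (\ref{a1}), the case $j=m$ proves the lemma.

Let $j\ge1$ and $M=\lceil4\sqrt m/\varepsilon\rceil$. Let $Z$ be the set of points of $U$ that have some free coordinate in $M^{-1}\mathbb Z$. It is a union of $j(2M+1)$ slices of dimension $j-1$, and it cuts $U$ into cells of diameter at most $\varepsilon/4$. For a continuous convex function $g$, put
\[
H(g)=\min_Zg-\min_Ug\ge0 .
\]
We first show that, for every vector $\mathbf a$,
\begin{equation}\label{a4}
H(g+\langle\cdot,\mathbf a\rangle)\le H(g)+\frac\varepsilon4\|\mathbf a\| .
\end{equation}
Let $\bu$ minimize $g+\langle\cdot,\mathbf a\rangle$ on $U$, and let $\bv$ minimize $g$ on $Z$. Let $\bv'$ be the first point of $Z$ on the segment from $\bu$ to $\bv$. Then $\|\bv'-\bu\|\le\varepsilon/4$. By convexity, $g(\bv')-g(\bu)\le\max\{0,g(\bv)-g(\bu)\}\le H(g)$. Comparing the values of $g+\langle\cdot,\mathbf a\rangle$ at $\bv'$ and $\bu$ gives (\ref{a4}).

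Now define
\[
g_k=h_k-\langle\cdot,\bX_k\rangle,\qquad e_k=h_{k+1}-\langle\cdot,\bX_k\rangle=g_{k+1}+\langle\cdot,\bX_{k+1}-\bX_k\rangle .
\]
For $k<N$, we have $g_k=\max\{e_k,0\}$ and $\gamma_k=\max\{-e_k,0\}$. Hence $\min e_k=\min g_k-\max\gamma_k$ on every non-empty compact set. Applying this on $U$ and on $Z$, and then using (\ref{a4}), we obtain
\[
\max_U\gamma_k-\max_Z\gamma_k=H(e_k)-H(g_k)\le H(g_{k+1})-H(g_k)+\frac\varepsilon4\|\bX_{k+1}-\bX_k\| .
\]
Moreover, $g_N=g_0+\langle\cdot,\bX_0-\bX_N\rangle-(h_0-h_N)$. So (\ref{a2}) and (\ref{a4}) give $H(g_N)-H(g_0)\le\varepsilon\ell/4+\sqrt m\,D$. Summing over $k$ yields
\[
\sum_{k<N}\max_U\gamma_k\le\sum_{k<N}\max_Z\gamma_k+\frac\varepsilon2\ell+\sqrt m\,D .
\]
Apply the induction hypothesis, with $\varepsilon/(2j(2M+1))$ in place of $\varepsilon$, to each slice that makes up $Z$. This proves (\ref{a3}).\qed

\section{Proof of Theorem~\ref{atoms}}\label{app:atoms}

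\paragraph{The function.} Choose a unit vector $\bv\perp\bq$ such that
\[
\mu\{\bp\ne\pm\bq:\langle\bp,\bv\rangle=0\}=0.
\]
Since $n\ge3$, almost every $\bv$ has this property by Fubini's theorem. Write
\[
a=\langle\bx,\bq\rangle,\qquad z=\langle\bx,\bv\rangle,\qquad b=\|\bx-a\bq-z\bv\| .
\]
Let $\theta>0$ be the smallest of the $\mu$-masses of the sets $\{\bq\}$, $\{-\bq\}$, $\{\langle\bp,\bv\rangle\ge\frac12\}$, and $\{\langle\bp,\bv\rangle\le-\frac12\}$. For $j\ge1$, put $h_j=16^{-j}$ and $\bq_j=(-1)^j\bq$.

For each $j$, first choose $\beta_j>0$ so small that the mass $m_j$ of the set
\[
E_j=\{\bp\ne\pm\bq:\ |\langle\bp,\bv\rangle|<\beta_j\}
\]
satisfies
\begin{equation}\label{b1}
\frac{35}{h_j}\sqrt{\frac{m_j}{\theta^3}}+\frac{12m_j}{\theta^3}\le\eta2^{-j-1}.
\end{equation}
Then choose $\lambda_j>0$ so small that, with $\lambda_0=\frac12$, $\epsilon_j=6\lambda_jh_j$, and $W_j=\sqrt{2t\epsilon_j}$,
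\begin{equation}\label{b2}
\lambda_j\le\frac{\lambda_{j-1}}{16},\quad 2\lambda_j<\beta_j,\quad W_j<\frac t{16},\quad t\lambda_jh_j\le1,\quad \frac{t\lambda_jh_j}8+\frac{3W_j}{\theta^2h_{j+1}}\le\eta2^{-j-1}.
\end{equation}
Define
\begin{gather*}
A_j(\bx)=\lambda_j\Big(b-h_j-\frac{h_j}4\langle\bx,\bq_j\rangle\Big),\qquad F=\max\Big\{0,\sup_{j\ge1}A_j\Big\},\\
f=F+|z|+\frac18\max\{|a|-1,0\}.
\end{gather*}
Each $A_j$ is convex and $2\lambda_j$-Lipschitz, so $F$ is convex and $\frac1{16}$-Lipschitz. The function $f$ has bounded level sets, $f^*=0$, and $S=[-\bq,\bq]$. Proposition~\ref{values} gives (i), and it follows that $b(\bx^k)\to0$ almost surely.

On $\{|a|\le2\}$, the following facts are immediate from the definitions.
\begin{itemize}
\item[(F1)] If $f\le\epsilon_j$, then $b<8h_j$.
\item[(F2)] Where $b\le8h_j$, we have $A_i\le0$ for $i<j$, so $F$ is $2\lambda_j$-Lipschitz there.
\item[(F3)] Where $2h_j\le b\le8h_j$, we have $F=A_j$. Indeed, $A_j\ge\lambda_jh_j/2\ge8\lambda_ih_j\ge A_i$ for $i>j$.
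\end{itemize}
Start at a point with $a=z=0$ and $b=5h_1$. Then $f(\bx^0)\le\epsilon_1<\frac18$, so all iterates have $|a|<2$. By (\ref{decrease}), every step taken after $f$ has dropped to $\epsilon_j$ has length at most $W_j$. In particular, all steps are shorter than $t/16$.

\paragraph{Single steps.} Call a point \emph{settled} if $z=0$ and $|a|\le1$.

Consider a direction with $|\langle\bp,\bv\rangle|\ge\frac12$ and $z\langle\bp,\bv\rangle\le0$. For $w<t/16$, the objective in (\ref{env}) has slope at most $-\frac12+\frac3{16}+\frac1{16}<0$ until $z$ reaches $0$. Afterwards its slope is positive. The step therefore ends with $z=0$. Suppose that the next direction is whichever of $\pm\bq$ points toward $a=0$. The same argument, with the slope $\frac18$ of the last term of $f$, shows that this step ends at a settled point. So from any iterate, a settled point is reached in two steps with probability at least $\theta^2$. Hence:
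\begin{itemize}
\item[(S1)] From any iterate, the expected time to reach a settled point is at most $2/\theta^2$.
\end{itemize}
At a settled point with $f\le\epsilon_j$, facts (F1)--(F3) give two further properties.
\begin{itemize}
\item[(S2)] A direction with $|\langle\bp,\bv\rangle|\ge\beta_j$ gives no movement, because the directional derivative is at least $\beta_j-2\lambda_j>0$. The directions $\pm\bq$ lead to a settled point with the same $b$.
\item[(S3)] If also $b\ge2h_j$ and $\langle\bx,\bq_j\rangle\le\frac12$, then the direction $-\bq_j$ gives no movement, and $\bq_j$ gives a step of length exactly $t\lambda_jh_j/4$.
\end{itemize}

\paragraph{Entering stage $j$.} Let $T_j$ be the first time at which $b\le5h_j$, and let $S_j$ be the first time $k\ge T_j$ at which $\bx^k$ is settled. Both are almost surely finite. Let $\mathcal G_j$ be the event that $4h_j\le b(\bx^k)\le6h_j$ for $T_j\le k\le S_j$. The event $\mathcal G_1$ always holds, since $T_1=S_1=0$.

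On $\mathcal G_j$, we have $S_j<T_{j+1}$, and $f(\bx^{S_j})=A_j(\bx^{S_j})\le\epsilon_j$ by (F3). So all steps from time $T_{j+1}-1$ onward have length at most $W_j$. For $T_{j+1}\le k\le S_{j+1}$, this gives
\[
|b(\bx^k)-5h_{j+1}|\le(S_{j+1}-T_{j+1}+1)W_j.
\]
By (S1) and Markov's inequality,
\begin{equation}\label{b3}
\Prob(\mathcal G_j\setminus\mathcal G_{j+1})\le\frac{3W_j}{\theta^2h_{j+1}}.
\end{equation}

\paragraph{Crossing during stage $j$.} Condition on the history up to $S_j$, assume $\mathcal G_j$, and consider the next $L=\lceil32/(\theta t\lambda_jh_j)\rceil$ steps. Call a step \emph{irregular} if it starts at an unsettled point or its direction lies in $E_j$. Let $I$ be the number of irregular steps and $\Lambda$ their total length.

By (S2), each run of unsettled points begins with a direction from $E_j$. Hence (S1) gives
\[
\E I\le m_jL\Big(1+\frac2{\theta^2}\Big)\le\frac{3m_jL}{\theta^2}.
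\]
By (\ref{decrease}), the squared step lengths sum to at most $2t\epsilon_j$. The Cauchy--Schwarz inequality and $L\le33/(\theta t\lambda_jh_j)$ then give
\[
\E\Lambda\le\sqrt{2t\epsilon_j\,\E I}\le35\sqrt{m_j/\theta^3}.
\]
Consider the following three conditions:
\[
\Lambda\le h_j,\qquad I\le\theta L/4,\qquad \bq_j\text{ is drawn at least }\theta L/2\text{ times}.
\]
By the inequalities of Markov and Chebyshev, the probability that one of them fails is at most
\begin{equation}\label{b4}
\frac{35}{h_j}\sqrt{\frac{m_j}{\theta^3}}+\frac{12m_j}{\theta^3}+\frac{t\lambda_jh_j}8 .
\end{equation}

Suppose that all three hold. Regular steps do not change $b$, so $b\ge3h_j$ throughout. Assume for a contradiction that $\langle\bx^k,\bq_j\rangle\le\frac12$ for $S_j\le k\le S_j+L$. By (S2) and (S3), no regular step decreases $\langle\bx^k,\bq_j\rangle$, and at least $\theta L/4$ of them increase it by $t\lambda_jh_j/4$. The total increase is at least $2$. The final value is then at least $-1+2-h_j>\frac12$, a contradiction. Hence $\langle\bx^k,\bq_j\rangle>\frac12$ for some $k\ge T_j$.

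By (\ref{b1}) and (\ref{b2}), the bounds (\ref{b3}) and (\ref{b4}) sum over $j$ to at most $\eta$. So with probability at least $1-\eta$, every $\mathcal G_j$ holds and every stage contains such a crossing. On this event, the times $T_j$ increase strictly. Since $\bq_j=(-1)^j\bq$, part (ii) follows.\qed

\end{document}
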